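# Linear regressions with adaptive learning when agents estimate their own gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a linear regression with adaptive learning re-estimate their gain parameter by recursive nonlinear least squares. For a feedback coefficient $|\beta_0|<1$ and a sufficiently wide parameter interval, the gain converges almost surely to $1/(1-\beta_0)$, which is both the unique equilibrium gain and the efficient one. Its limiting behaviour is derived, together with a sharp threshold beyond which two-step least squares is free of the generated-regressor problem.

## 1 Introduction

Let an outcome depend on its own forecast $a_{t-1}$ through
$$y_t=\delta_0+\beta_0a_{t-1}+\varepsilon_t,\qquad t=1,2,\dots,\tag{1}$$
where $\beta_0<1$ and $\varepsilon_t$ has variance $\sigma^2$. Under decreasing-gain learning, $a_t=a_t(\theta_0)$ for some gain parameter $\theta_0>0$, where
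$$a_t(\theta)=a_{t-1}(\theta)+\frac{\theta}{t}\big(y_t-a_{t-1}(\theta)\big).\tag{2}$$
Forecasts then converge to $\alpha_0:=\delta_0/(1-\beta_0)$. If $\theta_0(1-\beta_0)>1/2$, then
$$n^{1/2}(a_n-\alpha_0)\xrightarrow{d}\mathsf N\Big(0,\frac{\theta_0^2\sigma^2}{2\theta_0(1-\beta_0)-1}\Big),\tag{3}$$
and otherwise convergence is slower; see Benveniste et al. (1990).

The econometric theory of such models treats $\theta_0$ as a fixed trait of the agents; see Christopeit and Massmann (2018), Mayer (2022), and Mayer and Massmann (2023). Mayer (2022) estimates $\theta_0$ by nonlinear least squares and then $\lambda_0:=(\delta_0,\beta_0)^{\mathsf T}$ by ordinary least squares. He finds that the first step inflates the variance of the second unless $\beta_0=0$ or $\theta_0$ equals
$$\theta^\star:=1/(1-\beta_0).$$
The latter case looks like a coincidence, since it ties a behavioural parameter to a structural one that agents do not know.

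Agents, however, also have to choose a gain. This note asks what happens if they apply nonlinear least squares themselves, to their own forecast errors. With $e_t:=y_t-a_{t-1}$, the Gauss–Newton recursion for the criterion $\sum_t(y_t-a_{t-1}(\theta))^2$ is
$$\begin{aligned}a_t&=a_{t-1}+\frac{\vartheta_{t-1}}{t}e_t,& g_t&=\Big(1-\frac{\vartheta_{t-1}}t\Big)g_{t-1}+\frac{e_t}{t},\\ R_t&=R_{t-1}+g_{t-1}^2,&\vartheta_t&=\Pi\Big(\vartheta_{t-1}+\kappa\frac{g_{t-1}e_t}{R_t}\Big).\end{aligned}\tag{4}$$
The recursion for $g_t$ comes from differentiating (2), and $\Pi$ projects onto an interval $[\underline\theta,\bar\theta]$. The choice $\kappa=1$ gives ordinary recursive nonlinear least squares (Ljung and Söderström, 1983).

These agents ignore the feedback in (1) and never estimate $\beta_0$. Nevertheless, $\vartheta_n\to\theta^\star$ whenever the interval contains $\theta^\star$, so the apparent coincidence is the long-run outcome. The gain itself obeys a copy of (3), with $\log n$ in place of $n$ and $\beta_0^2$ in place of $\beta_0$.

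Adapting a step size through the derivative of the iterate goes back at least to Benveniste et al. (1990). Kushner and Yang (1995) analyse the method for tracking with non-vanishing gains, and Kostyshyna (2012) applies it to hyperinflation. Massé and Ollivier (2015) use it for the constant of a decreasing schedule and assess it by simulation. Equilibria in constant gains are studied by Evans and Honkapohja (1993) and Evans and Ramey (2006); see Marcet and Nicolini (2003) and Berardi and Galimberti (2017) for other views of the gain as a choice. That $\theta^\star$ minimizes the variance in (3) is classical (Chung, 1954). Venter (1967) and Lai and Robbins (1979) attain this minimum by estimating the slope explicitly. Optimal behaviour based on a misspecified model recalls the self-tuning regulator of Åström and Wittenmark (1973).

To my knowledge, neither the limit nor the limiting distribution of a decreasing gain tuned as in (4) has been obtained. The usual averaging theorems require stability at every admissible parameter value, which here means $\underline\theta(1-\beta_0)>1/2$. Agents would then have to know $\theta^\star$ to within a factor of two. No such condition is imposed below. Proofs are in the appendix.

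## 2 Asymptotic Analysis

**Assumption A.** $\beta_0<1$, $\kappa>0$ and $1/2<\underline\theta<\bar\theta<\infty$. The initial values $a_0$, $g_0$, $R_0>0$, $\vartheta_0\in[\underline\theta,\bar\theta]$ and $a_0(\theta)\equiv\mathfrak a$ are arbitrary constants.

**Assumption B.** $\{\varepsilon_t,\mathcal F_t\}$ is a martingale difference sequence with $\mathsf E[\varepsilon_t^2\mid\mathcal F_{t-1}]=\sigma^2>0$ and $\mathsf E[\varepsilon_t^4\mid\mathcal F_{t-1}]\le K$ for a constant $K$.

### 2.1 The Equilibrium Gain

In this subsection only, the population uses a fixed gain $\theta_0>1/2$ with $\theta_0(1-\beta_0)>1/2$. An individual who uses $\theta>1/2$, without affecting $y_t$, has the asymptotic excess loss
$$L(\theta,\theta_0):=\lim_{n\to\infty}n\big(\mathsf E[(y_{n+1}-a_n(\theta))^2]-\sigma^2\big).$$

**Proposition 1.** *Suppose $|\beta_0|<1$ and Assumption B holds. Then $\theta_0$ minimizes $L(\cdot,\theta_0)$ if and only if $\theta_0=\theta^\star$, and*
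$$L(\theta,\theta^\star)=\sigma^2\Big[1+\frac{(\theta-\theta^\star)^2}{2\theta-1}\Big].$$
*For $\theta_0$ near $\theta^\star$, the minimizer is unique and is a smooth function of $\theta_0$. Its derivative at $\theta^\star$ is $\beta_0^2$.*

**Remark 2.1.** The first-order condition for equilibrium is that $a_t-\alpha_0$ be asymptotically orthogonal to $\mathrm da_t(\theta)/\mathrm d\theta$. The same orthogonality removes the generated-regressor effect in Mayer (2022).

### 2.2 Real-Time Estimation of the Gain

From now on, the data are generated by (1) and (4).

#### 2.2.1 Strong Convergence

**Assumption C.** $\underline\theta<\theta^\star<\bar\theta$.

Every $\beta_0\in(-1,1)$ satisfies Assumption C once the interval is wide enough.

**Proposition 2.** *Suppose Assumptions A and B hold.*

a) *$\vartheta_n\to\Pi(\theta^\star)$ a.s.*

b) *If Assumption C also holds, then*
$$a_n-\alpha_0=\frac1{(1-\beta_0)n}\sum_{t=1}^n\varepsilon_t+o(n^{-1/2})\quad a.s.$$
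*Hence $n^{1/2}(a_n-\alpha_0)\xrightarrow d\mathsf N(0,\sigma^2/(1-\beta_0)^2)$.*

**Remark 2.2.** With Gaussian errors, this variance is the Cramér–Rao bound for $\alpha_0$ even when $\beta_0$ is known. For $\beta_0=0.9$, least-squares learning ($\theta_0=1$) converges at rate $n^{-0.1}$. Agents who start at $\vartheta_0=1$ and follow (4) with $\bar\theta>10$ attain the rate $n^{-1/2}$ with the best constant.

#### 2.2.2 Limiting Distribution

Define
$$\nu:=\kappa(1-\beta_0^2),\qquad\omega^2:=\frac{1+\beta_0}{1-\beta_0}.$$

**Proposition 3.** *Suppose Assumptions A, B and C hold.*

a) *If $\nu>1/2$, then*
$$(\log n)^{1/2}(\vartheta_n-\theta^\star)\xrightarrow d\mathsf N\Big(0,\frac{\kappa^2\omega^2}{2\kappa(1-\beta_0^2)-1}\Big).$$

b) *If $\nu=1/2$, then $(\log n/\log\log n)^{1/2}(\vartheta_n-\theta^\star)\xrightarrow d\mathsf N(0,\kappa^2\omega^2)$.*

c) *If $\nu<1/2$, then $(\log n)^{\nu}(\vartheta_n-\theta^\star)\to W$ a.s., where $W$ is finite and $\mathsf P(W=0)=0$.*

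**Remark 2.3.** Part a) is (3) with $(n,\theta_0,\beta_0,\sigma^2)$ replaced by $(\log n,\kappa,\beta_0^2,\omega^2)$. Learning the gain is thus again a self-referential problem, whose feedback coefficient is the slope found in Proposition 1. For $\kappa=1$, the transition occurs at $|\beta_0|=1/\sqrt2$.

### 2.3 Two-Step Estimation of $\lambda_0$

An econometrician observes $y_t$ and $z_t=a_{t-1}+u_t$, and wrongly assumes that the gain is fixed. Following Mayer (2022), she computes
$$\hat\theta_n\in\operatorname*{arg\,min}_{\theta\in[\underline\theta,\bar\theta]}Q_n(\theta),\qquad Q_n(\theta):=\sum_{t=1}^n(z_t-a_{t-1}(\theta))^2.$$
She then obtains $\hat\lambda_n=(\hat\delta_n,\hat\beta_n)^{\mathsf T}$ by regressing $y_t$ on a constant and $a_{t-1}(\hat\theta_n)$.

**Proposition 4.** *Suppose Assumptions A, B and C hold, and $\{u_t,\mathcal F_t\}$ is a martingale difference sequence with conditional variances bounded by a constant.*

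a) *If $\nu>1/4$, then*
$$(\log n)^{1/2}(\hat\lambda_n-\lambda_0)\xrightarrow d\mathsf N\left(0,(1-\beta_0)^2\begin{bmatrix}\alpha_0^2&-\alpha_0\\-\alpha_0&1\end{bmatrix}\right).$$

b) *If $\nu<1/4$, then, with $W$ from Proposition 3,*
$$(\log n)^{2\nu}(\hat\beta_n-\beta_0)\xrightarrow p\frac{\beta_0^2(1-\beta_0)^3}{1+\beta_0}\,\frac{\nu^2}{(1-2\nu)(1-\nu)^2}\,W^2.$$

**Remark 2.4.** The limit in a) is that of the infeasible regression on the true $a_{t-1}$. It does not involve the variance of $u_t$, and the two error sequences need not be independent. For $\kappa=1$ it holds throughout $|\beta_0|<\sqrt3/2$. By b), this threshold is sharp: beyond it, the slow drift of the gain causes an upward bias that dominates the sampling error.

## 3 Conclusion

Agents who tune a decreasing gain to their forecast errors are led to $\theta^\star$, at which learning is efficient. If they approach it fast enough, two-step inference needs no correction. The rates are logarithmic, so the gain may remain far from $\theta^\star$ in samples of ordinary length. The results concern the recursion (4); global re-minimization of the criterion in every period is not covered.

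## Appendix A Preliminaries

**Notational conventions.** Set $c:=1-\beta_0$, $x_t:=a_t-\alpha_0$, $v_t:=(x_t,g_t)^{\mathsf T}$, $\xi_t:=\vartheta_t-\theta^\star$, and
$$T_n:=\sum_{t=1}^n\frac1t,\qquad\ell_n:=\log(2+T_n),\qquad b_n:=(\ell_n/n)^{1/2}.$$
The symbols $O$ and $o$ hold almost surely, with possibly random constants. The symbols $\tilde O$ and $\tilde O_p$ suppress a fixed power of $\ell_n$. Unlabelled sums run over $t=1,\dots,n$. Inside sums, a process without a time index is dated $t-1$. Note that $\sum b_t=O(nb_n)$, $\sum b_t^2\le T_n\ell_n$, $\sum1/(tT_t)=O(\ell_n)$, and $\sum\ell_t^k/(tT_t^2)=O(1)$ for every $k$.

**State recursion.** Let
$$A(\theta,\theta_0):=\begin{bmatrix}c\theta_0&0\\c&\theta\end{bmatrix},\qquad B(\theta_0):=\begin{bmatrix}\theta_0\\1\end{bmatrix}.$$
If $\theta>1/2$ and $c\theta_0>1/2$, the equation $(A-I/2)\Sigma+\Sigma(A-I/2)^{\mathsf T}=\sigma^2BB^{\mathsf T}$ has the unique solution $\Sigma(\theta,\theta_0)$ given by
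$$\Sigma_{11}=\frac{\sigma^2\theta_0^2}{2c\theta_0-1},\quad\Sigma_{12}=\frac{\sigma^2\theta_0(c\theta_0-1)}{(2c\theta_0-1)(c\theta_0+\theta-1)},\quad\Sigma_{22}=\frac{\sigma^2-2c\Sigma_{12}}{2\theta-1}.\tag{A.1}$$
Write $A(\theta):=A(\theta,\theta)$ and $\Sigma(\theta):=\Sigma(\theta,\theta)$. Since $e_t=\varepsilon_t-cx_{t-1}$,
$$v_t=v_{t-1}+t^{-1}\big[-A(\vartheta_{t-1})v_{t-1}+B(\vartheta_{t-1})\varepsilon_t\big].\tag{A.2}$$
For $|\beta_0|<1$, put $\sigma_g^2:=\sigma^2/\omega^2$. Then
$$\Sigma(\theta^\star)=\operatorname{diag}(\sigma^2/c^2,\sigma_g^2),\qquad c\,\Sigma_{12}'(\theta^\star)=c^2\sigma^2=(1-\beta_0^2)\sigma_g^2.\tag{A.3}$$

**Martingale tools.** Let $w_t$ be predictable.

(M1) The series $\sum_t w_t\varepsilon_t$ converges a.s. on $\{\sum_t w_t^2<\infty\}$. By Kronecker's lemma, $\sum w_t\varepsilon_t=O(V_n^{1/2}\log V_n)$ with $V_n:=2+\sum w_t^2$. The same holds for any martingale differences with bounded conditional variances, such as $\varepsilon_t^2-\sigma^2$. In particular, $\sum w_t\varepsilon_t^2=O(1+\sum w_t)$ if $0\le w_t=O(1)$.

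(M2) If $w_t=O(T_t^{-q})$ with $q\ge0$, then $\sum w_t\varepsilon_t=O(nb_nT_n^{-q})$.

To see this, reduce to $q=0$ and $|w_t|\le1$ by summation by parts and stopping. Truncating $\varepsilon_t$ at $t^{1/3}$ alters finitely many terms and creates conditional means of size at most $K/t$. Freedman (1975) shows that a martingale with increments bounded by $J$ and total conditional variance at most $V$ satisfies $\mathsf P(\max_k|M_k|\ge x)\le2\exp\{-x^2/(2V+2Jx)\}$. Apply this at $n=2^j$ with $x=Cnb_n$ and $C$ large, and use the Borel–Cantelli lemma.

(M3) In a martingale difference array, suppose the row sums of conditional variances tend in probability to a constant $V$, and those of conditional fourth moments tend in probability to zero. Then the row sums converge in law to $\mathsf N(0,V)$; see Hall and Heyde (1980, Corollary 3.1 and the subsequent remarks).

**Working formula for squares.** Suppose $s_t=s_{t-1}+(f_t+w_t\varepsilon_t)/t$, where $f_t$ and $w_t$ are predictable, $w_t=O(1)$ and $\sum_tf_t^2/t<\infty$. Expanding $ts_t^2-(t-1)s_{t-1}^2$ and using (M1) gives
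$$ns_n^2=\sum\Big(s^2+2sf_t+\frac{\sigma^2w_t^2}t\Big)+2\sum sw_t\varepsilon_t+O(1).\tag{A.4}$$
If $w_t=1$ and $s_t,f_t=O(b_t)$, Cauchy–Schwarz then yields
$$\sigma^2T_n\le O\Big(\big[T_n\ell_n\textstyle\sum s^2\big]^{1/2}\Big)+2\big|\sum s\varepsilon_t\big|+O(\ell_n).\tag{A.5}$$

## Appendix B Proof of Main Results

### B.1 Proof of Proposition 1

Here $a_t=a_t(\theta_0)$. We have $a_t(\theta)-a_t=(\theta-\theta_0)\tilde g_t$, where $\tilde g_0=0$ and $\tilde g_t=(1-\theta/t)\tilde g_{t-1}+e_t/t$. Thus $(x_t,\tilde g_t)^{\mathsf T}$ obeys (A.2) with the constant matrices $A(\theta,\theta_0)$ and $B(\theta_0)$. Let $S_t$ be $t$ times its second moment matrix. Then
$$S_t=S_{t-1}-t^{-1}\big[(A-I/2)S_{t-1}+S_{t-1}(A-I/2)^{\mathsf T}-\sigma^2BB^{\mathsf T}\big]+O(t^{-2}\|S_{t-1}\|).$$
The eigenvalues of $A-I/2$ are positive, so $S_t\to\Sigma(\theta,\theta_0)$. Since $y_{n+1}-a_n(\theta)=\varepsilon_{n+1}-cx_n-(\theta-\theta_0)\tilde g_n$,
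$$L(\theta,\theta_0)=c^2\Sigma_{11}+2c(\theta-\theta_0)\Sigma_{12}+(\theta-\theta_0)^2\Sigma_{22}.$$
Hence $\partial_\theta L(\theta_0,\theta_0)=2c\Sigma_{12}(\theta_0)$, which vanishes only at $\theta^\star$. The formula for $L(\theta,\theta^\star)$ follows from (A.1).

By (A.3), at $(\theta^\star,\theta^\star)$ we have $\partial_\theta^2L=2\sigma_g^2$ and $\partial_\theta^2L+\partial_\theta\partial_{\theta_0}L=2(1-\beta_0^2)\sigma_g^2$. Moreover, $L\to\infty$ as $\theta\downarrow1/2$ or $\theta\uparrow\infty$, uniformly for $\theta_0$ near $\theta^\star$. All minimizers therefore tend to $\theta^\star$ as $\theta_0\to\theta^\star$, and the implicit function theorem gives the last claim. ∎

### B.2 Proof of Proposition 2

*Part a).* Lemma C.2 settles the case $c\bar\theta\le1/2$. Otherwise, set $\eta_t:=\vartheta_t-\Pi(\theta^\star)$ and $d_t:=\kappa g_{t-1}e_t/R_t$. Since $\Pi$ is non-expansive,
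$$\eta_t^2\le\eta_{t-1}^2-2\kappa c\frac{\eta_{t-1}x_{t-1}g_{t-1}}{R_t}+2\kappa\frac{\eta_{t-1}g_{t-1}\varepsilon_t}{R_t}+d_t^2.$$
The last two terms form convergent series by (M1), because $\sum_tg_{t-1}^2/R_t^2\le1/R_0$ and $x_t\to0$.

Lemmas C.2 and C.3 give $R_n=O(T_n)$ and
$$\sum\eta\,\big(xg-\Sigma_{12}(\vartheta)/t\big)=\tilde O(T_n^{1/2})=O(R_n^{2/3}).$$
Summation by parts shows that this series converges once its $t$-th term is divided by $R_t$. By (A.1), $\Sigma_{12}(\theta)$ equals $\theta-\theta^\star$ times a positive continuous function on the interval $\mathcal J$ of Lemma C.2. Also $\eta_t\xi_t\ge\eta_t^2$. Hence, for some $k>0$ and all large $t$,
$$\eta_t^2\le\eta_{t-1}^2-k\frac{\eta_{t-1}^2}{tR_t}+\chi_t,\qquad\text{where }\sum_t\chi_t\text{ converges}.$$
It follows that $\eta_t^2$ converges and $\sum_t\eta_{t-1}^2/(tR_t)<\infty$. Since $\sum_t1/(tR_t)=\infty$, the limit is zero.

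*Part b).* We have $\vartheta_{t-1}e_t=\varepsilon_t/c-x_{t-1}+\xi_{t-1}e_t$. Therefore
$$nx_n=c^{-1}\sum\varepsilon_t+\sum\xi\,(\varepsilon_t-cx).$$
By Lemmas C.2 and C.4 and (M2), the last sum is $O(nb_nT_n^{-q})=o(n^{1/2})$ for some $q>0$. Normality follows from (M3). ∎

### B.3 Proof of Proposition 3

We use the representation (C.1) of Lemma C.4. Lemma C.3 and $\xi_n\to0$ give $T_n^{-1}\sum vv^{\mathsf T}\to\Sigma(\theta^\star)$. By (A.3),
$$\frac{\sigma^2}{T_n}\sum m_t^2\to\frac{\sigma^2(\beta_0^2\sigma_g^2+c^2\sigma^2)}{\sigma_g^4}=\omega^2.\tag{B.1}$$
Also $m_t^4=\tilde O(t^{-2})$, which verifies the fourth-moment condition in each use of (M3) below. By (C.2),
$$\xi_n=O(T_n^{-q})\text{ with }0<q<1/2\quad\Longrightarrow\quad E_n=O(T_n^{1-2q}).\tag{B.2}$$

*Parts a) and b).* Lemma C.4 permits $q\in(1/4,1/2)$. The terms of (C.1) other than the martingale are then $o(T_n^{1/2})$ if $\nu>1/2$, and $O(T_n^{1/2})$ if $\nu=1/2$. By (B.1) and summation by parts, $\sigma^2\sum_{t=n_0+1}^n m_t^2/\pi_t^2$ is asymptotic to $\omega^2T_n^{2\nu-1}/(2\nu-1)$ in the first case and to $\omega^2\log T_n$ in the second. Apply (M3).

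*Part c).* Take $q\in(\nu/2,\nu)$. Both series in (C.1) converge, and $E_n=o(\pi_n)$. Thus $T_n^\nu\xi_n\to W$, the limit of the bracket in (C.1).

It remains to show that $G:=\{W=0\}$ is a null event. Define
$$Z_n:=\kappa T_n^{-1/2}\pi_n\sum_{t>n}m_t\varepsilon_t/\pi_t.$$
Since $\sum m_t\varepsilon_t=\tilde O(T_n^{1/2})$, summation by parts bounds the tail sum by $\tilde O(T_n^{\nu-1/2})$. Hence $Z_n=\tilde O(1)$, and the terms with $t>2^n$ contribute $o(1)$ to $Z_n$.

On $G$, the bracket in (C.1) equals minus its tail. So if $\xi_n=O(T_n^{-q})$ on $G$ with $\nu/2<q<1/2$, then (B.2) gives
$$T_n^{1/2}\xi_n=-Z_n+O(T_n^{1/2-2q})\quad\text{on }G.$$
This improves $q$ to any number below $\min\{2q,1/2\}$. After finitely many repetitions $q>1/4$, and so $T_n^{1/2}\xi_n+Z_n\to0$ on $G$. Let $\varsigma_n:=1$ if $\xi_n\ge0$ and $\varsigma_n:=-1$ otherwise. Then
$$\limsup_n\varsigma_nZ_n\le0\quad\text{on }G.\tag{B.3}$$

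Suppose $\mathsf P(G)>0$. The events $G_n:=\{\mathsf P(G\mid\mathcal F_n)>1/2\}$ satisfy $\mathsf P(G_n\triangle G)\to0$. Under $\mathsf P(\cdot\mid G_n)$, the terms of $\varsigma_nZ_n$ with $n<t\le2^n$ are still martingale differences. Convergence in probability carries over to these measures, because their densities are eventually bounded. By (B.1), the conditional variances sum to $\kappa^2\omega^2/(1-2\nu)+o(1)$. Thus (M3) shows that $\mathsf P(\varsigma_nZ_n>1\mid G_n)$ has a positive limit, contradicting (B.3). ∎

### B.4 Proof of Proposition 4

Choose $q\in(1/4,\min\{\nu,1/3\})$ in part a) and $q\in(2\nu/3,\nu)$ in part b). Put $\rho_n:=T_n^{-q}$, so that $\xi_n=O(\rho_n)$. Let $\gamma_t:=\vartheta_t-\theta$ and $D_t(\theta):=a_t-a_t(\theta)$. Then
$$D_t(\theta)=(1-\theta/t)D_{t-1}(\theta)+\gamma_{t-1}e_t/t.\tag{B.4}$$
Lemma C.1 and (M2) give $D_t(\theta^\star)=O(b_t\rho_t)$.

*Rate of the first step.* We have $D_t(\theta)=D_t(\theta^\star)-(\theta-\theta^\star)h_t(\theta)$, where $h_0=0$ and
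$$h_t(\theta)=(1-\theta/t)h_{t-1}(\theta)+\big(e_t+D_{t-1}(\theta^\star)\big)/t.$$
By Lemma C.1, $h_t$ and $\partial_\theta h_t$ are $O(b_t)$ uniformly in $\theta$.

Let $\chi_t$ be any of $\varepsilon_t$, $\vartheta_{t-1}\varepsilon_t$ and $u_t$, and put $H_n(\theta):=\sum h(\theta)\chi_t$. Stop this sum when $\sup_\theta(|h_t|+|\partial_\theta h_t|)/b_t$ first exceeds a large constant. The probability of ever stopping is arbitrarily small. As in Lai (1994), take expectations in the inequality $\sup_\theta H_n^2\le C\int(H_n^2+H_n'^2)\,\mathrm d\theta$ for the stopped sum. This gives
$$\sup_\theta|H_n(\theta)|=\tilde O_p(T_n^{1/2}).\tag{B.5}$$
The remainders in (A.5) for $s_t=h_t(\theta)$ are uniform in $\theta$, so $\sup_\theta[\sum h^2(\theta)]^{-1}=\tilde O_p(T_n^{-1})$. With $h$ evaluated at $\hat\theta_n$, the inequality $Q_n(\hat\theta_n)\le Q_n(\theta^\star)$ implies
$$|\hat\theta_n-\theta^\star|\le\frac{2|\sum hu_t|}{\sum h^2}+2\Big[\frac{\sum D^2(\theta^\star)}{\sum h^2}\Big]^{1/2}=\tilde O_p(\rho_n).$$
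The same holds for slightly larger $q$. Hence $\hat\theta_n$ lies in $\Theta_n:=\{\theta:|\theta-\theta^\star|\le\rho_n\}$ with probability tending to one.

*Expansions, uniformly on $\Theta_n$.* By (B.5) and (M1),
$$\sum D\chi_t=\tilde O_p(T_n^{1/2}\rho_n).\tag{B.6}$$
The difference $\Delta_t:=D_t-\gamma_tg_t$ satisfies
$$\Delta_t=(1-\theta/t)\Delta_{t-1}+t^{-1}\big[\gamma_{t-1}^2g_{t-1}-t(\vartheta_t-\vartheta_{t-1})g_t\big].$$
For large $t$, the projection is inactive, and
$$t(\vartheta_t-\vartheta_{t-1})g_t=\kappa tg_{t-1}^2e_t/R_t+O\big(b_t(1+\varepsilon_t^2)/R_t\big).$$
By (M1), (M2) and Lemma C.2, the partial sums of these terms are $O(nb_n\rho_n^2)$. Expand $\gamma_{t-1}^2$ in powers of $\theta-\theta^\star$ and apply Lemma C.1 to each forcing term separately. This yields
$$D_t=\gamma_tg_t+O(b_t\rho_t^2),\qquad t\le n.\tag{B.7}$$

Suppose a sum contains $vv^{\mathsf T}$ multiplied by a polynomial in $(\xi,\theta-\theta^\star)$ with no constant term. By Lemma C.3 and (M1), replacing $vv^{\mathsf T}$ by $\Sigma(\vartheta)/t$ then costs $\tilde O(T_n^{1/2}\rho_n)$. With $N_n:=T_n\rho_n^3+T_n^{1/2}\rho_n$, (B.7) and (A.3) therefore give
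$$\sum D^2=\sigma_g^2\sum\gamma^2/t+\tilde O(N_n),\qquad\sum(c\xi+\theta-\theta^\star)\,xD=\tilde O(N_n).\tag{B.8}$$
Next, apply the polarized form of (A.4) to $x_t$ and $D_t$. Its remainder is uniform, because the drift in (B.4) is uniformly $O(b_t)$ and $\gamma_t$ is affine in $\theta$. We obtain
$$\sum(\theta+c\xi)\,xD=\sum\gamma\,(\sigma^2\vartheta/t-cx^2)+\sum(\gamma x+\vartheta D)\varepsilon_t+\tilde O(1).$$
By (A.1), $\sigma^2\vartheta-c\Sigma_{11}(\vartheta)=\sigma^2\xi+O(\xi^2)$. Together with (M1), (B.6) and (B.8), this shows
$$\sum xD=c\sigma^2\sum\gamma\xi/t+\tilde O_p(N_n).\tag{B.9}$$

*The second step.* Now evaluate $D$ and $\gamma$ at $\hat\theta_n$. The regressor, less $\alpha_0$, is $x_{t-1}-D_{t-1}$, and the regression error is $\varepsilon_t+\beta_0D_{t-1}$. Both have sample means $O(b_n)$, so demeaning changes their sums of products by $O(\ell_n)$. Consequently,
$$\hat\beta_n-\beta_0=\frac{\sum x\varepsilon_t+\beta_0\big(\sum xD-\sum D^2\big)+\tilde O_p(T_n^{1/2}\rho_n)}{\sigma^2c^{-2}T_n(1+o_p(1))},\tag{B.10}$$
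and $\hat\delta_n-\delta_0=-\alpha_0(\hat\beta_n-\beta_0)+O_p(b_n)$. By (M3), $T_n^{-1/2}\sum x\varepsilon_t\xrightarrow d\mathsf N(0,\sigma^4/c^2)$.

In part a), (B.8) and (B.9) are $\tilde O_p(T_n\rho_n^2)=o_p(T_n^{1/2})$, and the claim follows.

In part b), $\tilde O_p(N_n)$ and $\sum x\varepsilon_t$ are both $o_p(T_n^{1-2\nu})$. By (B.6) and (B.8), uniformly on $\Theta_n$,
$$Q_n(\theta)=\sum u_t^2+\sigma_g^2\sum(\vartheta-\theta)^2/t+o_p(T_n^{1-2\nu}).$$
The quadratic is minimized at $\bar\vartheta_n:=T_n^{-1}\sum\vartheta/t$, which eventually lies in $\Theta_n$. Hence $\hat\theta_n=\bar\vartheta_n+o_p(T_n^{-\nu})$. Since $T_n^\nu\xi_n\to W$, both $\sum\gamma\xi/t$ and $\sum\gamma^2/t$ equal
$$W^2T_n^{1-2\nu}\Big[\frac1{1-2\nu}-\frac1{(1-\nu)^2}\Big]+o_p(T_n^{1-2\nu}).$$
Insert this into (B.8)–(B.10) and use $c\sigma^2-\sigma_g^2=c\sigma^2\beta_0/(1+\beta_0)$. ∎

## Appendix C Auxiliary Results

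Assumptions A and B are maintained throughout.

**Lemma C.1.** *Let $s_t=(1-k_t/t)s_{t-1}+f_t/t$, where $k_t$ is bounded and $\liminf k_t>1/2$. If $\sum f_t=O(nb_nT_n^{-q})$ with $q\ge0$, then $s_n=O(b_nT_n^{-q})$. The conclusion is uniform over families with bounded $s_0$ for which the hypotheses hold uniformly.*

**Lemma C.2.** *If $c\bar\theta\le1/2$, then $\vartheta_n\to\bar\theta$ a.s. Otherwise, there is a nonrandom interval $\mathcal J=[\theta_1,\bar\theta]\subseteq[\underline\theta,\bar\theta]$ with $c\theta_1>1/2$ that a.s. contains $\vartheta_n$ for all large $n$. In that case, $v_n=O(b_n)$ and $1/R_n=\tilde O(1/T_n)$.*

**Lemma C.3.** *Let $c\bar\theta>1/2$, and let $F(\theta)$ be a symmetric $2\times2$ matrix with polynomial entries. For $\theta\in\mathcal J$, let $P(\theta)$ solve*
$$(A(\theta)-I/2)^{\mathsf T}P+P(A(\theta)-I/2)=F(\theta).$$
*Extend $P$ and $\Sigma$ from $\mathcal J$ to smooth functions on $[\underline\theta,\bar\theta]$. Then*
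$$\sum\Big[v^{\mathsf T}F(\vartheta)v-\frac{\operatorname{tr}(F(\vartheta)\Sigma(\vartheta))}t\Big]=2\sum B(\vartheta)^{\mathsf T}P(\vartheta)v\,\varepsilon_t+\tilde O(1)=\tilde O(T_n^{1/2}).$$

**Lemma C.4.** *Suppose Assumption C holds, and set $m_t:=(\beta_0g_{t-1}+c^2x_{t-1})/\sigma_g^2$. There are a nonrandom $n_0$ and positive constants $\pi_n\sim T_n^{1-\nu}$, with $\pi_n/\pi_{n-1}=1+(1-\nu)/(nT_{n-1})$ for $n>n_0$, such that*
$$T_n\xi_n=\pi_n\Big[U+\kappa\sum_{t=n_0+1}^n\frac{m_t\varepsilon_t}{\pi_t}+(1-\nu)\sum_{t=n_0+1}^n\frac{E_{t-1}}{tT_{t-1}\pi_t}\Big]+E_n.\tag{C.1}$$
*Here $U$ is a finite random variable, and*
$$E_n=O\Big(T_n\xi_n^2+\sum\xi^2/t\Big)+\tilde O(1).\tag{C.2}$$
*Moreover, $\xi_n=O(T_n^{-q})$ for every $0<q<\min\{\nu,1/2\}$.*

## Appendix D Proof of Auxiliary Results

### D.1 Proof of Lemma C.1

With $\bar f_n:=n^{-1}\sum f_t$,
$$s_t-\bar f_t=(1-k_t/t)(s_{t-1}-\bar f_{t-1})+(1-k_t)\bar f_{t-1}/t.$$
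Since $b_{t-1}T_{t-1}^{-q}/(b_tT_t^{-q})=1+(1/2+o(1))/t$, the ratio $w_t:=|s_t-\bar f_t|/(b_tT_t^{-q})$ eventually satisfies $w_t\le(1-k/t)w_{t-1}+C/t$ for some $k,C>0$. Hence $w_t\le\max\{w_{t-1},C/k\}$, and $w_t$ is bounded. ∎

### D.2 Proof of Lemma C.2

If $\beta_0\le0$, take $\theta_1=\underline\theta$ and go to Step 5. So let $\beta_0>0$. The idea is that a low gain makes $x_t$ large relative to the noise. Then $g_t$ tends to have the sign opposite to $x_t$, which pushes the gain up.

For a process $s_t$, write $[s]_m^n:=\sum_{t=m+1}^ns_{t-1}^2$. Thus $[g]_m^n=R_n-R_m$.

*Step 1: decoupling.* Put $\underline r:=c/(\beta_0\bar\theta)$ and $\bar r:=c/(\beta_0\underline\theta)$. Let $r_t:=\underline r$ for $t\le\bar\theta$, and for $t>\bar\theta$ let
$$r_t:=\frac{(t-\vartheta_{t-1})r_{t-1}+c}{t-c\vartheta_{t-1}}.$$
This is a convex combination of $r_{t-1}$ and $c/(\beta_0\vartheta_{t-1})$. So $r_t$ is predictable and lies in $[\underline r,\bar r]$. By (A.2), $\zeta_t:=g_t+r_tx_t$ satisfies
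$$\zeta_t=(1-\vartheta_{t-1}/t)\zeta_{t-1}+(1+r_t\vartheta_{t-1})\varepsilon_t/t,\qquad t>\bar\theta.$$
Since $\underline\theta>1/2$, Lemma C.1 and (M2) give $\zeta_t=O(b_t)$. Then (A.4) and (M1) give, for a nonrandom $C_1$ and uniformly in $m\le n$,
$$[\zeta]_m^n\le C_1(T_n-T_m)+o(T_n).\tag{D.1}$$

*Step 2: growth of $R_n$.* For $t>\bar\theta$,
$$\mathsf E[x_t^2\mid\mathcal F_{t-1}]\le(1-c\underline\theta/t)x_{t-1}^2+\sigma^2\bar\theta^2/t^2.$$
By supermartingale convergence, $x_t^2$ converges and $\sum_tx_{t-1}^2/t<\infty$, so $x_t\to0$. The same conclusions hold for $g_t=\zeta_t-r_tx_t$. Hence (A.4) applies to both processes.

Apply it to $g_t$, using $|x_t|\le(|g_t|+|\zeta_t|)/\underline r$, (D.1) and (M1). Uniformly in $k\le n$,
$$\sigma^2T_k\le kg_k^2+O\big(R_n+(R_nT_n)^{1/2}\big).$$
Some $k\in[n/2,n)$ has $kg_k^2\le3R_n$. Therefore $T_n=O(R_n)$. It follows that $R_n\to\infty$, $R_n/R_{n-1}\to1$ and $[x]_0^n=O(R_n)$.

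*Step 3: low gains make $x_t$ large.* Fix $\eta>0$ and set $\theta_\eta:=\min\{(1+\eta)/(2c),\bar\theta\}$. Call $[m,n]$ *low* if $\vartheta_t<\theta_\eta$ for all $m\le t\le n$. Apply (A.4) to $x_t$ and note that its martingale term is $o(R_n)$. Uniformly over low intervals and $m\le k\le n$,
$$\sigma^2\underline\theta^2(T_k-T_m)\le kx_k^2+\eta[x]_m^n+o(R_n).$$
Let $j\ge m$ be the smallest index with $T_n-T_j\le1+1/\eta$. If $j=m$, then $T_n-T_m=o(R_n)$. If $j>m$, then $T_n-T_j>1/\eta$, so some $k\in[j,n)$ has $kx_k^2\le\eta[x]_m^n$. In both cases,
$$\sigma^2\underline\theta^2(T_n-T_m)\le2\eta[x]_m^n+o(R_n).$$
By (D.1), a sufficiently small nonrandom $\eta$ therefore ensures that, on low intervals,
$$[\zeta]_m^n\le\tfrac16\underline r^2[x]_m^n+o(R_n).\tag{D.2}$$

*Step 4: the gain rises.* Let $[m,n]$ be low with $R_n\le3R_m$. The projection cannot act downward on this interval, since that would give $\vartheta_t=\bar\theta$. The series $\sum_tg_{t-1}\varepsilon_t/R_t$ converges by (M1). Moreover,
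$$-x_tg_t=r_tx_t^2-x_t\zeta_t\ge\frac{\underline r}2x_t^2-\frac{\zeta_t^2}{2\underline r}.$$
By (D.2), also $R_n-R_m\le3\bar r^2[x]_m^n+o(R_m)$. Hence, uniformly as $m\to\infty$,
$$\vartheta_n-\vartheta_m\ge\frac{\kappa c}{R_m}\Big(\frac{\underline r}6[x]_m^n-\frac{[\zeta]_m^n}{2\underline r}\Big)-o(1)\ge k_0\frac{R_n-R_m}{R_m}-o(1),$$
where $k_0:=\kappa c\underline r/(36\bar r^2)$.

Any low interval that starts late can be cut into blocks over which $R_t$ grows by a factor between two and three, followed by at most one shorter block. Each full block raises the gain by at least $k_0/2$. The last block lowers it by at most $o(1)$. So the gain cannot stay below $\theta_\eta$ forever, and during a late low interval it falls at most $o(1)$ below its starting value.

Finally, $\vartheta_t-\vartheta_{t-1}\to0$, because $g_{t-1}\varepsilon_t/R_t\to0$ and $x_tg_t\to0$. Late maximal low intervals thus start at $\theta_\eta-o(1)$, and
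$$\liminf_n\vartheta_n\ge\theta_\eta.$$
If $c\bar\theta\le1/2$, then $\theta_\eta=\bar\theta$, which proves the first claim. Otherwise $c\theta_\eta>1/2$, which yields $\mathcal J$.

*Step 5: bounds.* Lemma C.1 and (M2) give first $x_n=O(b_n)$ and then $g_n=O(b_n)$. Inequality (A.5) for $g_t$, with (M1), gives $T_n=O(\ell_nR_n)$. ∎

### D.3 Proof of Lemma C.3

The argument is the Poisson-equation method of Benveniste et al. (1990), with an explicit quadratic solution. Let $P_t:=P(\vartheta_t)$. On $\mathcal J$, the two Lyapunov equations imply $\sigma^2B^{\mathsf T}PB=\operatorname{tr}(F\Sigma)$.

Expand $tv_t^{\mathsf T}P_{t-1}v_t-(t-1)v_{t-1}^{\mathsf T}P_{t-1}v_{t-1}$ as in (A.4) and sum over $t$. This gives the first asserted equality with the remainder
$$-nv_n^{\mathsf T}P_nv_n+\sum tv_t^{\mathsf T}(P_t-P_{t-1})v_t+O(1).\tag{D.3}$$
The first term is $O(\ell_n)$.

For the second, write $\vartheta_t-\vartheta_{t-1}=d_t+p_t$, where $d_t=\kappa g_{t-1}e_t/R_t$ and $p_t$ is the correction due to projection. Note that $|\vartheta_t-\vartheta_{t-1}|\le|d_t|$. By Lemma C.2,
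$$d_t=\kappa g_{t-1}\varepsilon_t/R_t+\tilde O\big(1/(tT_t)\big),\qquad g_{t-1}^2/R_t^2=\tilde O\big(1/(tT_t^2)\big).$$
So (M1) shows that, for every predictable $w_t=\tilde O(1)$,
$$\sum w_td_t=\tilde O(1),\qquad\sum|w_t|d_t^2=O(1).\tag{D.4}$$
Let $\theta_c$ be the midpoint of $[\underline\theta,\bar\theta]$. Then
$$(\vartheta_t-\theta_c)^2\le(\vartheta_{t-1}+d_t-\theta_c)^2-(\bar\theta-\underline\theta)|p_t|.$$
Summing and using (D.4) gives $\sum|p_t|=\tilde O(1)$.

Replacing $v_t$ by $v_{t-1}$ in the sum in (D.3) costs $\sum(1+\varepsilon_t^2)\,\tilde O(1/(tT_t))=\tilde O(1)$. Finally,
$$P_t-P_{t-1}=P'(\vartheta_{t-1})d_t+O(|p_t|+d_t^2),$$
and $t\|v_{t-1}\|^2=O(\ell_t)$. Thus (D.4) shows that (D.3) is $\tilde O(1)$. The second asserted equality follows from (M1). ∎

### D.4 Proof of Lemma C.4

Proposition 2 a), whose proof does not use this lemma, gives $\xi_n\to0$. The projection is therefore eventually inactive, and
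$$R_n\xi_n=\sum(\xi g^2-\kappa cxg)+\kappa\sum g\varepsilon_t+O(1).$$
Apply Lemma C.3 with $v^{\mathsf T}F(\theta)v=(\theta-\theta^\star)g^2-\kappa cxg$. By (A.3),
$$\operatorname{tr}(F(\vartheta_t)\Sigma(\vartheta_t))=(1-\nu)\sigma_g^2\xi_t+O(\xi_t^2).$$
Substitution into the Lyapunov equation verifies that $v^{\mathsf T}P(\theta^\star)v=\kappa(c^3x^2-c^2xg)$. Hence
$$2B(\vartheta_t)^{\mathsf T}P(\vartheta_t)v_t=\kappa(c^2x_t-cg_t)+O(|\xi_t|b_t).$$
By (M1), the last term generates a martingale of size $\tilde O([1+\sum\xi^2/t]^{1/2})=\tilde O(1)+O(\sum\xi^2/t)$.

Lemma C.3 also gives $R_n=\sigma_g^2T_n+O(\sum|\xi|/t)+\tilde O(T_n^{1/2})$. By the inequality $2ab\le a^2+b^2$, the product $(R_n-\sigma_g^2T_n)\xi_n$ obeys the bound in (C.2). Thus $T_n\xi_n=Y_n+E_n$, with $E_n$ as in (C.2) and
$$Y_n:=(1-\nu)\sum\xi/t+\kappa\sum m_t\varepsilon_t.$$
It follows that
$$Y_n=\Big(1+\frac{1-\nu}{nT_{n-1}}\Big)Y_{n-1}+\kappa m_n\varepsilon_n+\frac{(1-\nu)E_{n-1}}{nT_{n-1}}.$$
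The factor in parentheses equals $(T_n/T_{n-1})^{1-\nu}(1+O(n^{-2}))$. So $\pi_n$ exists as stated, and dividing by $\pi_n$ and summing proves (C.1).

Now fix $0<q<\min\{\nu,1/2\}$, and let $\Xi_n:=1+\max_{1\le t\le n}T_t^q|\xi_t|$. Since $\xi_n\to0$, (C.2) gives $E_n=o(T_n^{1-q}\Xi_n)$. Because $q<\nu$ and $\Xi_n$ is nondecreasing, the series involving $E_{t-1}$ also contributes $o(T_n^{1-q}\Xi_n)$ to (C.1). By (M1), the remaining terms are $\tilde O(T_n^{1-\min\{\nu,1/2\}})$. Hence $T_n^q|\xi_n|=o(\Xi_n)$, which forces $\Xi_n$ to be bounded. ∎
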